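# Exact Hessian Rank of Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of the Hessian counts the parameter directions along which the gradient of a network changes. Singh, Bachmann and Hofmann computed it for the outer-product part of a fully connected linear network, bounded it for the full loss, and asked about convolutional networks. For deep multi-channel convolutional networks, only upper bounds have been available.

We determine the generic rank of the full loss Hessian of linear convolutional networks without a bottleneck, at any depth and in any spatial dimension. Each hidden channel contributes twice the rank of a Hankel matrix, which in the usual architectures depends on the receptive field and not on the size of the input. For one-dimensional signals we also give the exact rank of the outer-product Hessian for all channel numbers and kernel sizes, bottlenecks included. Kernels of size one return the fully connected formulas.

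## 1 Introduction

The Hessian of a neural network is highly degenerate, and linear networks allow this degeneracy to be traced to the architecture. Singh, Bachmann and Hofmann [1] split the loss Hessian as $H_{\mathcal L}=H_o+H_f$, an outer-product part plus a functional part. Take a fully connected network with $L$ layers, input rank $r$, $K$ outputs, $M$ hidden neurons and smallest width $q$. Their main theorem gives
$$\operatorname{rk}H_o=q(r+K-q).$$
They also bounded $\operatorname{rk}H_f$, and observed empirically that $\operatorname{rk}H_{\mathcal L}=2qM-Lq^2+q(r+K)$.

The first open question in their conclusion is the rank for convolutional networks. Weight sharing destroys the Kronecker structure on which their proof rests. We work instead with products of polynomial matrices. *Our key result is the exact formula*
$$\operatorname{rk}H_{\mathcal L}=n+\sum_{l=1}^{L-1}\bigl(2\rho_lM_l-c_l\bigr).$$
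Here $n$ is the number of coefficients of the end-to-end filter and $M_l$ is the number of channels after layer $l$. The integers $\rho_l$ and $c_l$ do not depend on the hidden widths.

**Contributions.**

- Section 4.2: the exact rank of $H_o$ for every one-dimensional architecture of stride one, under an explicit condition on the end-to-end filter. This extends the main theorem of [1].
- Section 4.3: the exact rank of each block column of $H_f$ when there is no bottleneck, and conditions under which the block columns are independent.
- Section 4.4: the exact rank of $H_{\mathcal L}$ when there is no bottleneck, in any spatial dimension.
- Section 5: the consequences during training.

**Related work.** The closest work is by Singh, Hofmann and Schölkopf [2]. They embed a one-dimensional convolutional network in a fully connected one through Toeplitz matrices. Their bounds are exact for one hidden layer and are upper bounds for deeper networks. Both [1] and [2] report the independence of block columns as an empirical finding. We take from them the splitting of the Hessian and the analysis by block columns.

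The polynomial description of convolutional networks follows Kohn et al. [3, 4], who study the function space for a single channel. The Jacobian rank of fully connected networks is also analysed in [5]. Dmytryshyn and Dopico [6] describe generic polynomial matrices of given rank and degree, which corresponds to a single bottleneck with no further constraints. Our Lemma 6 is a variant of known results on flags of vector bundles; see Lin [7, Proposition 1]. Passing to the quotient by the radical of a Hankel form is the classical device of minimal realization [8].

## 2 Setup and Formalism

**Notation.** Signals have $\nu$ spatial dimensions. Degrees are vectors in $\mathbb Z^\nu$, ordered coordinatewise. We write $\mathbf 1_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. Let $S_\sigma$ be the span of the monomials $z^\mu$ with $0\le\mu\le\sigma$. Its dimension is $[\sigma]=\prod_i(\sigma_i+1)$. Put $x_+=\max(x,0)$.

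**Convolutional networks.** The network has $L\ge2$ layers and *levels* $0,\dots,L$. Level $l$ has $M_l$ channels, with $M_0=r$ and $M_L=K$. Levels $1,\dots,L-1$ are *hidden*, and layers $2,\dots,L-1$ are *inner*. Layer $l$ is the convolution
$$x\mapsto\Bigl(\sum_{0\le\mu\le d_l}W^l_\mu\,x_{t+\mu}\Bigr)_t,$$
with stride one and without padding or bias. Its kernel has side lengths $d_l+\mathbf 1$, and it is *pointwise* if $d_l=0$. A dense read-out is a last layer whose kernel covers the remaining signal. A fully connected network has only pointwise layers.

Identify layer $l$ with the polynomial matrix $W^l=\sum_\mu W^l_\mu z^\mu$. Put $\theta=(W^1,\dots,W^L)$, $D_l=d_1+\dots+d_l$ and $D=D_L$. The network is convolution with
$$P=W^L\cdots W^1\in\mathcal P:=S_D^{K\times r},\qquad n:=\dim\mathcal P=Kr[D].$$
We write $B^l=W^l\cdots W^1$ and $A^l=W^L\cdots W^{l+1}$, so that $P=A^lB^l$.

**Loss.** Let $\tilde x_t=(x_{t+\mu})_{0\le\mu\le D}$, and view $P$ as a $K\times r[D]$ matrix. The loss is $\mathcal L=\frac12\mathbb E\sum_t\|P\tilde x_t-y_t\|^2$. Put
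$$\Sigma_{xx}=\sum_t\mathbb E\,\tilde x_t\tilde x_t^\top,\qquad \Sigma_{yx}=\sum_t\mathbb E\,y_t\tilde x_t^\top,\qquad \Omega=P\Sigma_{xx}-\Sigma_{yx}.$$
We regard $\Omega$ as a linear functional on $\mathcal P$.

With $\Sigma_{xx}$ fixed, *generically* means for all pairs $(\theta,\Sigma_{yx})$ outside a proper algebraic subset, and so for almost all pairs. We may equally use $(\theta,\Omega)$ as independent variables.

## 3 Hessian Maps of Linear Convolutional Networks

### 3.1 The two parts of the Hessian

For a perturbation $X=(X^1,\dots,X^L)$, let $\delta$ denote the derivative in the direction $X$. The Jacobian of the end-to-end filter is
$$JX=\delta P=\sum_lA^lX^lB^{l-1}.$$
By the chain rule, $H_{\mathcal L}=H_o+H_f$. Here $H_o=J^\top(I_K\otimes\Sigma_{xx})J$, and $H_f$ is the Hessian of $\theta\mapsto\Omega(W^L\cdots W^1)$ with $\Omega$ held fixed.

### 3.2 Hankel forms

For a degree $\sigma$, define spaces of rows and of columns,
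$$V_\sigma=S_\sigma^{1\times r},\qquad U_\sigma=S_{D-\sigma}^{K\times1},$$
of dimensions $v(\sigma)=r[\sigma]$ and $u(\sigma)=K[D-\sigma]$. The *Hankel form* at $\sigma$ is $(u,v)\mapsto\Omega(uv)$ on $U_\sigma\times V_\sigma$. Its *radicals* are the subspaces of $U_\sigma$ and of $V_\sigma$ that pair to zero with everything. Put
$$\rho_l=\min\bigl(r[D_l],\,K[D-D_l]\bigr).$$

A degree $0\le\sigma\le D$ is *forward* if $v(\sigma)\le u(\sigma)$, and *backward* otherwise. Put $q(\sigma)=r$ in the first case and $q(\sigma)=K$ in the second. Since $v$ increases and $u$ decreases, there is an $m\in\{0,\dots,L-1\}$ such that $D_1,\dots,D_m$ are forward and $D_{m+1},\dots,D_{L-1}$ are backward. We call layer $m+1$ the *crossing layer*.

A forward degree $\sigma$ is *clear* if $v(\sigma+\mathbf 1_i)\le u(\sigma+\mathbf 1_i)$ whenever $\sigma_i>0$. A backward degree is *clear* if $u(\sigma-\mathbf 1_i)\le v(\sigma-\mathbf 1_i)$ whenever $\sigma_i<D_i$.

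Two families of spaces give the constant terms in our formulas. The first is
$$\mathcal C_\sigma=\{\Lambda\in\mathcal P^*:\ \Lambda(uv)=0\text{ whenever }u\in U_\sigma\text{ or }v\in V_\sigma\text{ lies in its radical}\}.$$
For the second, let $R_l$ be $V_{D_l}$ modulo its radical. Multiplication by $y\in S_{d_l}$ maps $R_{l-1}$ to $R_l$. For an inner layer put
$$\mathcal E_l=\{(\varphi^-,\varphi^+)\in\operatorname{End}R_{l-1}\times\operatorname{End}R_l:\ \varphi^+(yv)=y\,\varphi^-(v)\text{ for all }y,v\},$$
and let $e_l=\dim\mathcal E_l$. Neither family depends on the hidden widths.

## 4 Main Result: The Hessian Rank

**Preliminaries.** We assume A1 throughout. We use A2 and A3 where stated.

- **A1 (Data).** $\Sigma_{xx}\succ0$. For $D=0$ this is arranged by restricting to the span of the inputs, as in [1].
- **A2 (No bottleneck).** $M_l\ge\rho_l$ at every hidden level.
- **A3 (Kernels).** Every inner layer is pointwise or has all kernel sides at least 2. If the crossing layer is inner, its sides are at least 3.

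A3 allows any mixture of $1\times1$, $3\times3$ and larger kernels. It also holds for fully connected networks. The proofs are in Sections S1–S4.

### 4.1 Analytical tool

**Lemma 1.** *For generic $\Omega$ the following hold.*

1. *The Hankel form at $\sigma$ has rank $\rho=\min(u(\sigma),v(\sigma))$.*
2. *If $\sigma$ is clear, then $\dim\mathcal C_\sigma=q(\sigma)^2$.*
3. *If $\nu=1$, then for every $\sigma$,*
$$\dim\mathcal C_\sigma=q(\sigma)^2+\bigl(\rho-q(\sigma)\bigr)\bigl(r+K-|u(\sigma)-v(\sigma)|\bigr)_+ .$$
4. *Under A3, every hidden degree different from $D_m$ and $D_{m+1}$ is clear. If the crossing layer is inner, at least one of these two is clear as well.*

### 4.2 Rank of the outer-product Hessian

Under A2 the generic rank of $H_o$ is $n$ (Section S3). For $\nu=1$ we can treat all widths.

Let $q=\min(M_0,\dots,M_L)$. Let $f$ be the greatest convex *integer-valued* sequence on $\{0,\dots,r-q\}$ such that
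$$f(r-M_l)\le M_lD_l\quad\text{for all }0\le l\le L\text{ with }M_l\le r .$$
It exists because both endpoints are constrained and a maximum of convex sequences is convex. Define $f'$ on $\{0,\dots,K-q\}$ in the same way, from the constraints $f'(K-M_l)\le M_l(D-D_l)$ for $M_l\le K$. Let $\varepsilon_i=f(i)-f(i-1)$ and $\varepsilon'_i=f'(i)-f'(i-1)$, and put
$$\Delta(\varepsilon)=\sum_{i,j}(\varepsilon_j-\varepsilon_i-1)_+ .$$

The right and left *minimal indices* of $P$ are the degrees of minimal polynomial bases of its right and left kernels [9]. Call $P$ *regular* if:

- it has rank $q$ over $\mathbb C(z)$;
- its right and left minimal indices are $\varepsilon$ and $\varepsilon'$;
- the greatest common divisor of its $q\times q$ minors, taken as binary forms of degree $qD$, has no repeated root.

> **Theorem 2.** *Let $\nu=1$, with arbitrary channel numbers and kernel sizes. For almost every $\theta$ the filter $P$ is regular. At every $\theta$ for which $P$ is regular,*
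> $$\operatorname{rk}H_o=q(r+K-q)+q^2D+(r-q)f(r-q)+(K-q)f'(K-q)-\Delta(\varepsilon)-\Delta(\varepsilon').$$

For $D=0$, regularity says only that $\operatorname{rk}P=q$, and every term after the first vanishes. This is the formula of [1, Theorem 3 and Corollary 4].

Parameter counting does not predict the terms $\Delta$. Take channels $(5,3,1)$ and kernel sizes $(2,8)$. Then $n=45$, and 45 is also the number of parameters modulo changes of basis at the hidden level. But $\varepsilon=(1,2,2,3)$, and the rank is 44.

### 4.3 Rank of the functional Hessian

> **Theorem 3.** *Assume A2 and A3. Generically, the block columns of $H_f$ for layers $1$ and $L$ have ranks $\rho_1M_1$ and $\rho_{L-1}M_{L-1}$. The block column of an inner layer has rank $\rho_{l-1}M_{l-1}+\rho_lM_l-e_l$. If the crossing layer is the first or the last, then*
> $$\operatorname{rk}H_f=2\sum_{l=1}^{L-1}\rho_lM_l-\sum_{l=2}^{L-1}e_l .\tag{1}$$
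> *If it is inner, the right side of (1) exceeds the left by an amount between $0$ and $e_{m+1}-1$.*
>
> *A pointwise inner layer has $e_l=\rho_l^2$. Any other inner layer has $e_l=r^2$ if $l\le m$, and $e_l=K^2$ if $l\ge m+2$. An inner crossing layer has $e_{m+1}=1$, so that (1) holds, whenever $v\le u$ at $D_m+\mathbf 1$ and $u\le v$ at $D_{m+1}-\mathbf 1$.*

Equation (1) is the block-column independence observed in [1, 2].

### 4.4 Rank of the loss Hessian

For a hidden level $l$, put $c_l=\rho_l^2$ if $l\ge2$ and layer $l$ is pointwise. Otherwise put $c_l=\dim\mathcal C_{D_l}$ for generic $\Omega$.

> **Theorem 4.** *Assume A2 and A3. For every depth and every spatial dimension, generically*
> $$\operatorname{rk}H_{\mathcal L}=Kr[D]+\sum_{l=1}^{L-1}\bigl(2\rho_lM_l-c_l\bigr).$$

Lemma 1 gives every $c_l$ in closed form when $\nu=1$. When $\nu\ge2$ it gives all but at most one.

**Fully connected networks.** Here $\rho_l=q=\min(r,K)$ and $c_l=q^2$. The formula becomes $2qM-Lq^2+q(r+K)$, which is the empirical Fact 7 of [1] in the case without a bottleneck.

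**An image classifier.** Take $32\times32$ inputs with $r=3$, three $3\times3$ layers, and a dense read-out with $K=10$. All hidden degrees are forward and clear, and $(\rho_1,\rho_2,\rho_3)=(27,75,147)$. For $M_l\ge\rho_l$,
$$\operatorname{rk}H_{\mathcal L}=30693+54M_1+150M_2+294M_3 .$$
With 64, 128 and 256 channels, the rank is 128,613 out of 2,100,928 parameters.

**Comparison with the earlier bound.** With a dense read-out and fewer outputs than input coordinates, the bound of [2] grows at large widths by $2K[D-D_l]$ per channel. The true rate is $2\rho_l$. Take a single-channel signal of length 1024, ten classes and a first kernel of size 3. For the first hidden level, the bound grows by 20,440 per channel and the rank grows by 6.

## 5 The Rank during Training

**Corollary 5.** *For the architectures they cover, the formulas of Theorems 2 and 4 are upper bounds at all weights and all targets. If one of them is attained at the start of a gradient flow, it is attained at all times outside a discrete set.*

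*Proof.* The minors of the Hessians are polynomials in $(\theta,\Sigma_{yx})$, so the generic rank is the maximal rank. A gradient-flow trajectory is real analytic in time. Hence a minor that is nonzero at the start has isolated zeros. ∎

At a minimizer with $\Omega=0$ we have $H_{\mathcal L}=H_o$. If $\nu=1$ and the optimal filter is regular, Theorem 2 therefore gives the Hessian rank at every one of its factorizations.

## 6 Conclusion

**Summary.** Without a bottleneck, the Hessian rank of a linear convolutional network is an affine function of the channel numbers, and its slopes are twice the Hankel ranks. In one dimension, the effect of bottlenecks on $H_o$ is described by two convex integer sequences.

**Discussion.** We have not determined the ranks of $H_f$ and $H_{\mathcal L}$ when A2 or A3 fails, nor the rank of $H_o$ with bottlenecks for $\nu\ge2$. When $e_{m+1}>1$, Theorem 3 locates $\operatorname{rk}H_f$ only within an interval, although Theorem 4 remains exact. For $\nu\ge2$, the constant $c_l$ at a degree that is not clear is given as the dimension of an explicit linear space, not in closed form. Strides, padding and nonlinear activations are not treated.

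# Supplementary Material

## S1 Tools for the Analysis

**Transposition.** Transposing all layers and reversing their order exchanges $r$ with $K$, and forward with backward. Our arguments use only the weak inequalities $v\le u$ and $u\le v$ for the two types, so each argument has a transposed version.

**Maps that commute with shifts.** Let $\mathfrak g$ be the space of maps $v\mapsto vh$ with $h\in\mathbb R^{r\times r}$. For $\varphi\in\operatorname{End}V_\sigma$,
$$\varphi(z_iv)=z_i\varphi(v)\ \text{ for all }i\text{ and all }v\in V_{\sigma-\mathbf 1_i}\quad\Longrightarrow\quad\varphi\in\mathfrak g.\tag{2}$$
Indeed, $\varphi(z^\mu w)=z^\mu\varphi(w)$ for constant rows $w$ and all $\mu\le\sigma$. The case $\mu=\sigma$ forces $\varphi(w)$ to be constant.

**Proof of Lemma 1.**

*Part 1.* The functionals $u\mapsto\xi^\top u(p)$ span $U_\sigma^*$, and the functionals $v\mapsto v(p)\zeta$ span $V_\sigma^*$. So $\rho$ generic triples $(p_t,\xi_t,\zeta_t)$ give independent functionals on both sides. The functional $\Omega(Q)=\sum_t\xi_t^\top Q(p_t)\zeta_t$ then has a Hankel form of rank $\rho$. Maximal rank is a Zariski-open condition.

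*Part 2.* By transposition, let $\sigma$ be forward. The radical in $V_\sigma$ is zero. So every $\Lambda\in\mathcal C_\sigma$ has the form $\Lambda(uv)=\Omega(u\,\varphi(v))$ for a unique $\varphi\in\operatorname{End}V_\sigma$. Conversely, a given $\varphi$ defines such a $\Lambda$ exactly when factors $z_i$ can be moved between the two arguments:
$$\Omega\bigl(u\,(z_i\varphi(v)-\varphi(z_iv))\bigr)=0\qquad(u\in U_{\sigma+\mathbf 1_i},\ v\in V_{\sigma-\mathbf 1_i}).\tag{3}$$
If $\sigma$ is clear and $\sigma_i>0$, the radical in $V_{\sigma+\mathbf 1_i}$ is zero. By (2), the solutions of (3) are then exactly $\mathfrak g$.

*Part 3.* Again let $\sigma$ be forward. Consider the map $\varphi\mapsto z\varphi-\varphi z$ from $\operatorname{End}V_\sigma$ to $\operatorname{Hom}(V_{\sigma-1},V_{\sigma+1})$. Its kernel is $\mathfrak g$. It is onto because $r^2(\sigma+1)^2-r^2=r\sigma\cdot r(\sigma+2)$.

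Condition (3) says that $z\varphi-\varphi z$ takes values in the radical of $V_{\sigma+1}$, which is the whole space if $\sigma=D$. This radical has dimension $(r+K+v(\sigma)-u(\sigma))_+$. Since $\dim V_{\sigma-1}=\rho-r$, the formula follows.

*Part 4.* A forward hidden degree $\sigma\ne D_m$ satisfies $\sigma+\mathbf 1\le D_m$ by A3, so it is clear. Backward degrees are symmetric.

Now let the crossing layer be inner. If $D_m+\mathbf 1$ is forward, then $D_m$ is clear. Otherwise every $D_{m+1}-\mathbf 1_i\ge D_m+\mathbf 1$ is backward, so $D_{m+1}$ is clear. ∎

## S2 Rank of the Outer-Product Term

Here $\nu=1$. By A1, $\operatorname{rk}H_o=\operatorname{rk}J$. We work over $\mathbb C$. This preserves ranks, and a nonempty Zariski-open set contains almost every real point.

### S2.1 Bundles on the projective line

Every vector bundle of rank $k$ on $\mathbb P^1$ is isomorphic to some $N=\bigoplus\mathcal O(-\eta_i)$ with $\eta_1\le\dots\le\eta_k$ [10]. Since $h^0(\mathcal O(j))=(j+1)_+$ and $h^1(\mathcal O(j))=(-j-1)_+$,
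$$h^1(\operatorname{End}N)=\Delta(\eta),\qquad h^0(\operatorname{End}N)=k^2+\Delta(\eta).$$
Put $f_N(i)=\eta_1+\dots+\eta_i$. The largest degree of a summand of $\bigwedge^iN$ is $-f_N(i)$. This has two consequences.

- **(B1)** A subsheaf of $N$ of rank $i$ has degree at most $-f_N(i)$.
- **(B2)** A condition $f_N(i)\ge c$ is Zariski open in families, by upper semicontinuity of $h^0$ [11, III.12.8]. In particular, so is the condition $N\cong\mathcal O(j)^k$.

Layer $l$ is a bundle map $E_{l-1}\to E_l$, where $E_l=\mathcal O(D_l)^{M_l}$. The right minimal indices of $P$ are the numbers $\eta_i$ of the bundle $\ker P$. *Surjective* will mean surjective at every point of $\mathbb P^1$.

**Lemma 6.** *Let $s\ge f$ be integer sequences on $\{0,\dots,k\}$, with $f$ convex, $s(0)=f(0)=0$ and $s(k)=f(k)$. Then some bundle $N$ with $f_N\ge f$ has a full flag of subbundles $F_i$ with $\deg F_i=-s(i)$.*

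*Proof.* We use induction on $\sum_i(s(i)-f(i))$. If $s$ is convex, take a direct sum of line bundles.

Otherwise choose $i$ with $c:=s(i)-s(i-1)>s(i+1)-s(i)$. Convexity of $f$ gives $s(i)>f(i)$. Apply the induction hypothesis with $s(i)$ lowered by one.

In the resulting flag, $G=F_{i+1}/F_{i-1}$ is an extension of two line bundles of degree at least $-c$. Hence $H^1(G(c-1))=0$, so both summands of $G$ have degree at least $-c$. Two forms without a common zero embed $\mathcal O(-c)$ in $G$ as a subbundle. Replace $F_i$ by its preimage. ∎

We also need a density statement.

- **(B3)** Suppose all levels strictly between $i$ and $j$ have at least $\max(M_i,M_j)$ channels. Then the products $W^j\cdots W^{i+1}$ are Zariski dense in $S_{D_j-D_i}^{M_j\times M_i}$.

For two square factors, the differential at $(W^2,W^1)=(z^{d_2}I,I)$ is $X^2+z^{d_2}X^1$, which is onto. Induction gives any number of square factors. The general case follows by setting surplus channels to zero and deleting rows or columns at the two ends.

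### S2.2 Networks that end at their narrowest level

Let $l_1$ and $l_2$ be the first and last levels with $q$ channels. The zero sequence satisfies the constraints defining $f$. Hence $f\ge0=f(0)$, and $f$ is nondecreasing. Raising the last value of a convex sequence preserves convexity, so $f(r-q)=qD_{l_1}$. The constraints from levels after $l_1$ are therefore redundant. Likewise $f'(K-q)=q(D-D_{l_2})$.

**Lemma 7.** *Suppose $l_1=L$. The weights for which $P$ is surjective with $f_{\ker P}=f$ form a nonempty Zariski-open set. At all of them, $\operatorname{rk}J=qr(D+1)-\Delta(\varepsilon)$.*

*Proof.* Put $k=r-q$ and $N=\ker P$.

*Step 1: if $P$ is surjective, then $f_N\le f$.* Let $B^l$ have rank $j\le M_l\le r$. By (B1) its image has degree at most $jD_l$. So $\ker B^l\subset N$ has rank $r-j$ and degree at least $-jD_l$. The sequence $f_N$ is nondecreasing because $N\subset\mathcal O^r$. By (B1),
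$$f_N(r-M_l)\le f_N(r-j)\le M_lD_l .$$
The maximality of $f$ gives $f_N\le f$.

*Step 2: some weights make $P$ surjective with $f_N\ge f$.* This is an open condition on $P$. By (B3), we may keep only the levels at which the channel number reaches a new minimum. So assume $M_0>\dots>M_L$.

Start with the surjective layers $[I\ 0]+z^{d_l}[0\ I\ 0]$, where the second identity is shifted by one column. The kernels of the $B^l$ form a flag in $E_0$, with ranks $r-M_l$ and degrees $-M_lD_l$. A bundle of rank at least two has line subbundles of arbitrarily negative degree. So we can refine this to a full flag $(F_i)$ with $s(i):=-\deg F_i\ge f(i)$ for $i\le k$. Equality holds at $i=0$ and $i=k$.

Apply Lemma 6 and add $q$ line bundles. This gives a second bundle of rank $r$ with a full flag of the same degrees, for which $f_{F_k}\ge f$.

On the two standard charts of $\mathbb P^1$, choose frames adapted to the flags. The two bundles then have upper triangular transition matrices $\Gamma_0$ and $\Gamma_1$. After rescaling the frames, these have the same powers of $z$ on the diagonal. Hence $(1-t)\Gamma_0+t\Gamma_1$ defines a family of bundles with full flags, for $t\in\mathbb C$.

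The conditions $F_r/F_{r-M_l}\cong E_l$, for $0\le l\le L$, hold at $t=0$. The condition $f_{F_k}\ge f$ holds at $t=1$. By (B2), all of them hold for some $t$. The maps between the successive quotients are the required layers. Together with Step 1, this proves the first claim.

*Step 3: upper bound.* Fix $N$ with $f_N=f$. The embeddings $N\to\mathcal O^r$ depend on $r(qD+k)$ parameters. Each determines a surjective $P$ with that kernel, if one exists, up to $GL_q$. Each such $P$ arises from a whole $\operatorname{Aut}N$-orbit of embeddings. So these filters form a set of dimension at most
$$r(qD+k)+q^2-k^2-\Delta(\varepsilon)=qr(D+1)-\Delta(\varepsilon).$$
A dense open set of weights maps into this set, so the same number bounds $\operatorname{rk}J$ everywhere.

*Step 4: lower bound.* Let $P$ be surjective with $f_N=f$. Consider the composite
$$\operatorname{Hom}(E_0,E_L)\to\operatorname{Hom}(N,E_L)\to H^1(\operatorname{End}N)$$
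of restriction and the connecting map. Its kernel has codimension at most $\Delta(\varepsilon)$. We show that every $Q$ in this kernel lies in the image of $J$.

By exactness, $Q|_N=P\xi$ for some $\xi:N\to E_0$. On each chart $i=1,2$, the sequence $0\to N\to E_0\to E_L\to0$ splits. So $\xi$ extends there to an endomorphism $\xi_i$ of $E_0$ with $P\xi_i=Q$. On the overlap, $\xi_1-\xi_2$ vanishes on $N$ and takes values in $N$. Hence $\xi_1-\xi_2=YP$ for some $Y:E_L\to E_0$ with $PY=0$.

Since $H^1(\operatorname{End}E_l)=0$, we can write $B^lYA^l=\gamma^l_1-\gamma^l_2$ with $\gamma^l_i$ regular on chart $i$. Choose $\gamma^0_i=\xi_i$ and $\gamma^L_i=0$. Then
$$X^l=W^l\gamma_i^{l-1}-\gamma_i^lW^l$$
is independent of $i$, because $W^lB^{l-1}YA^{l-1}=B^lYA^lW^l$. So $X^l$ is a global map $E_{l-1}\to E_l$. The sum $JX$ telescopes to $P\xi_i=Q$. ∎

### S2.3 Square filters

**Lemma 8.** *If $r=K=q$ and $\det P$ has $qD$ distinct zeros on $\mathbb P^1$, then $J$ is onto.*

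*Proof.* After a change of coordinate, no zero is at infinity. Fix a zero $\lambda$. The left kernel of $P(\lambda)$ is spanned by one row $w^\top$.

Let $l\ge1$ be minimal such that $A^l(\lambda)$ is onto. The image of $A^{l-1}(\lambda)$ is a proper subspace containing the image of $P(\lambda)$. Hence $w^\top A^{l-1}(\lambda)=0$.

Given $u\in\mathbb C^q$, choose $x$ with $A^l(\lambda)x=u$. Put $Y_j=0$ for $j<l$, and
$$Y_j=(W^j\cdots W^{l+1})(\lambda)\,x\,w^\top A^j(\lambda)\quad\text{for }j\ge l .$$
Then $Y_jW^j-W^jY_{j-1}$ vanishes at $\lambda$ for every $j$. Dividing it by $z-\lambda$ gives a perturbation $X^j$, and $JX=uw^\top P/(z-\lambda)$.

The image of $J$ also contains $gP$ for every constant matrix $g$. Multiplying by $P^{-1}$ and using uniqueness of partial fractions, we see that these elements span a space of dimension $q^2+q\cdot qD=\dim\mathcal P$. ∎

### S2.4 Proof of Theorem 2

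Write $P=AGB$, with $B=B^{l_1}$, $A=A^{l_2}$, and $G$ the product of the layers between them. Replace an empty product by a pointwise layer with weight $I_q$. This does not change the image of $J$.

Apply Lemma 7 to $B$ and $A^\top$, and (B3) to $G$. Generically, $B$ and $A^\top$ are surjective with minimal indices $\varepsilon$ and $\varepsilon'$, and $\det G$ has simple zeros. The greatest common divisor of the $q\times q$ minors of $P$ is then $\det G$. So $P$ is regular.

Conversely, let $P$ be regular. Then $\ker B=\ker P$ has degree $-qD_{l_1}$. The image of $B$ thus has the same rank and degree as $E_{l_1}$, so $B$ is surjective. The same holds for $A^\top$, and consequently $\det G$ has simple zeros. By Lemmas 7 and 8, the Jacobians of $B$, $G$ and $A$ have ranks
$$qr(D_{l_1}+1)-\Delta(\varepsilon),\qquad q^2(D_{l_2}-D_{l_1}+1),\qquad qK(D-D_{l_2}+1)-\Delta(\varepsilon').$$

Suppose $\delta A\,GB+A\,\delta G\,B+AG\,\delta B=0$. Restricting to $\ker B$ shows that $\delta B$ vanishes there. So $\delta B=gB$ for an endomorphism $g$ of $E_{l_1}$, which is a constant matrix. Likewise $\delta A=Ag'$, and then $\delta G=-g'G-Gg$.

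These triples form a space of dimension $2q^2$, and all of them arise from perturbations of the layers. Adding the three ranks and subtracting $2q^2$ gives the formula. ∎

## S3 Rank of the Functional Term

From now on $\nu$ is arbitrary, A2 and A3 hold, and $\Omega$ is generic.

### S3.1 Block columns

Let $b^l_j\in R_l$ be the class of row $j$ of $B^l$. Let $a^l_i\in R_l^*$ be the functional $v\mapsto\Omega(A^l_{\bullet i}v)$ defined by column $i$ of $A^l$. Then
$$b^l_i=\sum_jW^l_{ij}\,b^{l-1}_j,\qquad a^{l-1}_j=\sum_ia^l_i(W^l_{ij}\,\cdot\,).\tag{4}$$
For $y\in S_{d_l}$, the elements $yv$ with $v\in R_{l-1}$ span $R_l$. Similarly, the functionals $a(y\,\cdot)$ with $a\in R_l^*$ span $R_{l-1}^*$.

So if the $b^{l-1}_j$ span, the choice of $W^l$ makes the $b^l_i$ arbitrary. The same holds backwards for the $a$'s. Start from $B^0=I$ and $A^L=I$ and use A2. Generically, *the $b^l_j$ span $R_l$ and the $a^l_i$ span $R_l^*$ at every hidden level.* We assume this below.

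In particular, the rows of $B^m$ span $V_{D_m}$ and the columns of $A^{m+1}$ span $U_{D_{m+1}}$. Perturbing the crossing layer therefore shows that $\operatorname{rk}H_o=n$.

The derivative of $\Omega(P)$ with respect to $W^l_{ij}$, in the direction $y$, is $a^l_i(yb_j^{l-1})$. Hence $X\in\ker H_f$ if and only if, for every layer $l$,
$$\delta a^l_i(y\,b^{l-1}_j)+a^l_i(y\,\delta b^{l-1}_j)=0\quad\text{for all }i,j\text{ and }y\in S_{d_l}.\tag{5}$$
For $l=1$ this says $\delta a^1=0$. For $l=L$ it says $\delta b^{L-1}=0$.

For an inner layer, treat $\delta a^l$ and $\delta b^{l-1}$ in (5) as free unknowns. By the spanning property, every linear relation among the $b^{l-1}_j$ also holds among the $\delta b^{l-1}_j$. The same is true for the $a^l_i$ and $\delta a^l_i$. So the solutions are exactly
$$\delta b^{l-1}_j=\varphi_l\,b^{l-1}_j,\qquad \delta a^l_i=-a^l_i\circ\varphi_l,\qquad\varphi_l\in\mathcal E_l.\tag{6}$$
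Here $\varphi_l$ denotes either component of the pair, and each component determines the other.

Let $\mathcal N_l$ be the space of those $X^l$ that satisfy
$$\sum_jX^l_{ij}b_j^{l-1}=0\ \text{ for all }i\quad(\text{if }l<L),\qquad \sum_ia^l_i(X^l_{ij}\,\cdot)=0\ \text{ for all }j\quad(\text{if }l>1).$$
Put $\mathcal N=\bigoplus_l\mathcal N_l$. By (4), $X\in\mathcal N$ exactly when $\delta a^l$ and $\delta b^l$ vanish at all hidden levels. Thus
$$\mathcal N=\{X\in\ker H_f:\ \varphi_2=\dots=\varphi_{L-1}=0\}.\tag{7}$$

If $X\in\ker H_f$ is supported in layer $l$, then (5) for the neighbouring layers gives $X^l\in\mathcal N_l$. So $\mathcal N_l$ is the kernel of block column $l$.

For $l=1$ and $l=L$, the equations defining $\mathcal N_l$ are independent. For an inner layer there are $\rho_lM_l+\rho_{l-1}M_{l-1}$ of them, and the linear relations among them are precisely the solutions of (5). This proves the block-column ranks in Theorem 3, and gives
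$$\operatorname{codim}\mathcal N=2\sum_{l=1}^{L-1}\rho_lM_l-\sum_{l=2}^{L-1}e_l.\tag{8}$$

For a pointwise layer, $\mathcal E_l=\operatorname{End}R_l$. For any other layer with $2\le l\le m$, both radicals on the row side vanish. Taking $y=1$ and $y=z_i$ in the definition of $\mathcal E_l$ and applying (2) gives $\mathcal E_l=\mathfrak g$. So $e_l=r^2$, and transposition gives $e_l=K^2$ for the corresponding layers with $l\ge m+2$.

### S3.2 Coupling between layers

Define $T_l\in\operatorname{End}R_l$ by $T_lv=\sum_ia^l_i(v)\,b^l_i$. The following identities hold for all weights:

- $\operatorname{tr}T_l=\Omega(P)$.
- $T_l=T_{l-1}$ if layer $l$ is pointwise.
- $\operatorname{tr}(hT_l)=\Omega(Ph)$ for $1\le l\le m$ and $h\in\mathfrak g$.

For $X\in\ker H_f$, put $\varphi_1=\varphi_L=0$. By (6), $\delta T_l$ equals
$$Z_l:=\varphi_{l+1}T_l-T_l\varphi_l .$$
Differentiating the last two identities gives
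$$Z_l=Z_{l-1}\ \text{ for pointwise layers }2\le l\le m,\qquad \operatorname{tr}(hZ_l)=\zeta(h)\ \text{ for }1\le l\le m,\ h\in\mathfrak g,\tag{9}$$
where $\zeta(h)=\Omega(\delta P\,h)$.

**Lemma 9.** *Let $m\ge1$. Regard (9) as a linear system in $\zeta\in\mathfrak g^*$, in $\varphi_l\in\mathcal E_l$ for $2\le l\le m$, and in $\varphi_{m+1}\in\mathfrak g$, with $\varphi_1=0$. Generically, a solution vanishes as soon as $\zeta=0$ or $\varphi_{m+1}=0$.*

*Proof.* Both conclusions are Zariski-open conditions, so one example suffices. We construct weights with $T_l=I/[D_l]$ for $1\le l\le m$.

Let $t$ be uniform on $[0,1)^\nu$, and put $\mu^l_i=\lfloor t_i(D_{l,i}+1)\rfloor$. Then $\mu^l$ is uniform on the box $0\le\mu\le D_l$, and $0\le\mu^l-\mu^{l-1}\le d_l$.

At level $l\le m$, use $r$ channels for each $\mu$ in this box, and set all weights of the other channels to zero. For $l\le m$, let the $(\mu,\mu')$ block of $W^l$ be
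$$\Pr(\mu^{l-1}=\mu'\mid\mu^l=\mu)\;z^{\mu-\mu'}I_r .$$
By (4), $b^l$ is the monomial basis of $V_{D_l}$. Choose the later layers so that $a^m$ is the dual basis divided by $[D_m]$. By (4) and the uniform marginals, every $a^l$ with $l\le m$ is the dual basis divided by $[D_l]$. So $T_l=I/[D_l]$.

At these weights, $Z_l=(\varphi_{l+1}-\varphi_l)/[D_l]$. Across a maximal run of pointwise layers among $2,\dots,m$, the $\varphi_l$ form an arithmetic progression whose two ends lie in $\mathfrak g$. Hence all $\varphi_l$ lie in $\mathfrak g$. The trace equations then give $\varphi_l=(l-1)g$ for a single $r\times r$ matrix $g$, with $\zeta(h)=\operatorname{tr}(hg)$. Either hypothesis forces $g=0$. ∎

### S3.3 The crossing layer

**Lemma 10.** *Let the crossing layer be inner. Put $\sigma=D_m$ and $\tau=D_{m+1}$, and suppose that $\sigma$ is clear. Suppose that $\Lambda\in\mathcal P^*$, $\alpha\in\operatorname{End}U_\tau$ and $\beta\in\operatorname{End}V_\sigma$ satisfy*
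$$\Lambda(uyv)=\Omega(\alpha(u)\,y\,v)+\Omega(u\,y\,\beta(v))\qquad(u\in U_\tau,\ y\in S_{\tau-\sigma},\ v\in V_\sigma).\tag{10}$$
*Then $\beta\in\mathfrak g$ and $\Lambda\in\mathcal C_\sigma+\mathcal C_\tau$. Moreover, $\mathcal E_{m+1}$ acts on $V_\sigma$ through $\mathfrak g$, and $e_{m+1}=\dim(\mathcal C_\sigma\cap\mathcal C_\tau)$.*

*Proof.* Take $y\in S_{\tau-\sigma-\mathbf 1_i}$ and $v\in V_{\sigma-\mathbf 1_i}$. Subtracting (10) at $(u,y,z_iv)$ from (10) at $(u,z_iy,v)$ gives
$$\Omega\bigl(uy\,(z_i\beta(v)-\beta(z_iv))\bigr)=0 .$$
The products $uy$ span $U_{\sigma+\mathbf 1_i}$, and $\sigma$ is clear. By (2), $\beta(v)=vh$ for a constant matrix $h$.

The functional $\Omega(\cdot\,h)$ belongs to $\mathcal C_\sigma$. The difference $\Lambda-\Omega(\cdot\,h)$ sends $uw$ to $\Omega(\alpha(u)w)$ for $w\in V_\tau$. Since the radical in $U_\tau$ is zero, the functionals of this form are exactly the elements of $\mathcal C_\tau$, and each determines its $\alpha$. Hence $\Lambda\in\mathcal C_\sigma+\mathcal C_\tau$.

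Finally, $R_m=V_\sigma$ and $R_{m+1}^*=U_\tau$. So $\mathcal E_{m+1}$ is identified with the solutions of (10) that have $\Lambda=0$. These correspond bijectively to the functionals $\Omega(\cdot\,h)$ that lie in $\mathcal C_\tau$. By the proof of Lemma 1(2), those form $\mathcal C_\sigma\cap\mathcal C_\tau$. ∎

### S3.4 End of the proof of Theorem 3

Let $X\in\ker H_f$. If $m=L-1$, then $\varphi_{m+1}=0$. Lemma 9 and (7) give $\ker H_f=\mathcal N$, and (8) gives (1). The case $m=0$ is the transpose.

Now let the crossing layer be inner, and suppose that $\varphi_{m+1}=cI$. The choice $\varphi_l=\frac{c(l-1)}{m}I$ solves (9) for a suitable $\zeta$. By Lemma 9 it is the only solution with this end value. Hence
$$\Omega(\delta P)=\operatorname{tr}Z_m=\frac{c}{m}\,\Omega(P).$$
On the backward side, the transposed argument gives $\varphi_l=\frac{c(L-l)}{L-1-m}I$. Hence
$$\Omega(\delta P)=\operatorname{tr}Z_{m+1}=-\frac{c}{L-1-m}\,\Omega(P).$$
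Generically $\Omega(P)\ne0$, so $c=0$ and $X\in\mathcal N$. Thus $\ker H_f/\mathcal N$ embeds in $\mathcal E_{m+1}/\mathbb RI$. This proves the stated interval.

Under the last hypothesis of the theorem, $D_m$ and $D_{m+1}$ are both clear. By Lemma 10, $e_{m+1}$ is then the dimension of the space of pairs of constant matrices $(h,h')$ with $\Omega(Qh)=\Omega(h'Q)$ for all $Q\in\mathcal P$. The hypothesis also implies $2r<K[D]$ and $2K<r[D]$.

We use the following case of Kac's theorem on the fundamental region of a quiver [12]. If $2r<Kk$ and $2K<rk$, then for $k$ generic $K\times r$ matrices $\Omega_j$, the equations $\Omega_jg=g'\Omega_j$ have only scalar solutions. Taking $k=[D]$ gives $e_{m+1}=1$. ∎

## S4 Rank of the Loss Hessian

We prove Theorem 4 in three steps. By transposition and Lemma 1(4), we may assume that either $m=L-1$, or the crossing layer is inner and $D_m$ is clear.

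**Step 1: generically, $\ker J\cap\ker H_f=\ker J\cap\mathcal N$.** Let $X\in\ker H_f$ satisfy $\delta P=0$. Then $\zeta=0$ in (9). Also $\varphi_{m+1}$ acts on level $m$ through $\mathfrak g$: it is zero if $m=L-1$, and otherwise Lemma 10 applies. Lemma 9 gives $\varphi_1=\dots=\varphi_{m+1}=0$. If there are backward levels, the transposed Lemma 9 shows that the remaining $\varphi_l$ vanish too. By (7), $X\in\mathcal N$.

It follows that
$$\operatorname{codim}(\ker J\cap\ker H_f)=\operatorname{codim}\mathcal N+n-\dim\mathcal A,\tag{11}$$
where $\mathcal A\subset\mathcal P^*$ is the annihilator of $J\mathcal N$.

**Step 2: the annihilator.** Let $X\in\mathcal N$. At each hidden level, the columns of $\delta A^l$ and the rows of $\delta B^l$ lie in the radicals. Since $\delta P=\delta A^l\,B^l+A^l\,\delta B^l$, we get $\mathcal C_{D_l}\subset\mathcal A$.

Suppose $m=L-1$. Then $\mathcal N_L$ consists of the matrices whose columns lie in the radical of $U_{D_m}$. So $J\mathcal N_L$ is spanned by the products of this radical with $V_{D_m}$. Hence $\mathcal A=\mathcal C_{D_m}$.

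Suppose instead that the crossing layer is inner, and let $\Lambda\in\mathcal A$. The functional $X^{m+1}\mapsto\Lambda(A^{m+1}X^{m+1}B^m)$ vanishes on $\mathcal N_{m+1}$. It is therefore a linear combination of the equations defining that space:
$$\Lambda(A^{m+1}_{\bullet i}\,y\,B^m_{j\bullet})=\alpha_i(y\,b^m_j)+a^{m+1}_i(y\,\beta_j),$$
with $\alpha_i\in R_{m+1}^*=U_{D_{m+1}}$ and $\beta_j\in R_m=V_{D_m}$. Restrict $i$ and $j$ to columns and rows that form bases, and extend linearly. This gives (10). By Lemma 10, $\mathcal A=\mathcal C_{D_m}+\mathcal C_{D_{m+1}}$, and so
$$\dim\mathcal A+e_{m+1}=\dim\mathcal C_{D_m}+\dim\mathcal C_{D_{m+1}} .$$

For a layer $2\le l\le m$ that is not pointwise, Lemma 1 gives $e_l=r^2=\dim\mathcal C_{D_{l-1}}$. Similarly, $e_l=\dim\mathcal C_{D_l}$ for such an inner layer with $l\ge m+2$.

Therefore, in the sum $\dim\mathcal A+\sum_le_l$, each distinct hidden degree $\sigma$ contributes $\dim\mathcal C_\sigma$ once, and each pointwise inner layer contributes $\rho_l^2$. The total is $\sum_lc_l$. By (8) and (11),
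$$\operatorname{codim}(\ker J\cap\ker H_f)=n+\sum_{l=1}^{L-1}(2\rho_lM_l-c_l).\tag{12}$$

**Step 3: the two parts do not cancel.** By A1, $H_o\succeq0$ and $\ker H_o=\ker J$. So (12) is an upper bound for the generic rank of $H_o+H_f$.

Fix a generic pair $(\theta,\Omega)$, and restrict both forms to the orthogonal complement of their common kernel. There $H_o$ is positive definite on $\ker H_f$. Let $k$ be the dimension of this kernel. Splitting the space as $\operatorname{im}H_f\oplus\ker H_f$ gives
$$\det(sH_o+H_f)=s^k\Bigl(\det H_f|_{\operatorname{im}H_f}\cdot\det H_o|_{\ker H_f}+O(s)\Bigr),$$
which is nonzero for small $s>0$.

Since $H_f$ is linear in $\Omega$, the matrix $H_o+s^{-1}H_f$ is the loss Hessian at the pair $(\theta,\Omega/s)$. Thus the value (12) is attained. The generic rank is the maximal rank, so it equals (12). ∎
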